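# Interval-Certified Networks from Erasure-Tolerant Classifiers: The Cost of Certifying a Few Attribute Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations certify graph neural networks against a few flips of binary attributes, but only if the network suits the relaxation. We ask how much larger a classifier must become in order to suit it. Suppose a Boolean circuit of size $s$ classifies a node from the $n$ attributes in its receptive field, and let $2Q\le\Delta\le n$. We construct a ReLU network of size $(5n/\Delta)^{O(Q)}n^{O(1)}s$ per class that plain interval bounds certify against $Q$ flips, at every input where the circuit withstands $\Delta$ flips. For $\Delta=\Omega(n)$ the size is polynomial up to $Q=O(\log n)$, whereas enumerating perturbations costs $n^{\Theta(Q)}$. The construction also reproduces the certificates of voting over $B>2Q$ blocks of attributes, with overhead $(B/Q)^{O(Q)}n^{O(1)}$. Its output is a deep feed-forward network without weight sharing. A factor $2^{\Omega(Q)}$ is necessary in the worst case, at every depth and even for the optimal single-neuron relaxation. Deterministic methods that only query the classifier need $\frac12(n/8\Delta)^Q$ queries.

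## 1 Introduction

A few changes to the attributes of a node or its neighbors can alter the prediction of a graph neural network (GNN) [1]. Zügner and Günnemann [2] showed how to rule out such attacks for binary attributes. They bound the first layer exactly, propagate intervals through the later layers, and solve a linear relaxation. They also train against this certificate, mostly with a budget of $Q=12$ flips, and lose little accuracy.

This approach presupposes that a small network exists which is both accurate and easy to certify. The existence of a small robust classifier does not obviously provide one. The known universality theorems for interval bounds build networks of size exponential in the dimension [5, 6]. For bit flips one can enumerate the perturbations instead, but then the exponent of $n$ grows with $Q$.

We show that this growth can be avoided if the label can still be computed after large blocks of attributes are erased. Our contributions are:

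1) *Compilation:* Split the attributes into $B>2Q$ blocks, and suppose that circuits of size $s$ compute the label without any chosen $2Q$ blocks. Then interval bounds certify a network of size $(B/Q)^{O(Q)}n^{O(1)}s$ per class against $Q$ flips (Theorem 4.1). The circuits are arbitrary, and the exponent of $n$ is an absolute constant.

2) *Consequences:* Every polynomial-size circuit has a polynomial-size interval-certified counterpart for $O(\log n)$ flips, valid wherever the circuit withstands a constant fraction of flips. Voting certificates are reproduced at the same budget, and ablation certificates at a constant fraction of it (Section 5).

3) *Lower bounds:* For $B=O(Q)$, the worst-case overhead is $2^{\Theta(Q)}$ up to polynomial factors. The lower bound is unconditional and covers all depths and all single-neuron relaxations. Thus $\log n$ is the threshold budget for polynomial size in this class of tasks. We also give a query lower bound that matches the dependence on $n/\Delta$ (Section 6).

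We view a certified network as a game between two players who hold inputs of different classes. They must find a signed sum of attributes on which their inputs differ by more than $2Q$. The network size is exponential in their shared memory. Remembering $2Q+1$ differing attributes takes about $\log n$ bits each. Our main step replaces these attributes by parities that take a *constant* number of bits each, plus $O(\log n)$ bits in total.

The results are theoretical. We have not optimized the constants and make no claim that gradient descent finds these networks.

## 2 Related Work

Interval propagation [4] and the triangle relaxation [3] underlie much of certified training. Exact first-layer bounds for sparse attacks appear in [2, 10]. Salman et al. [7] study the optimal single-neuron relaxation and note that suitably trained networks might avoid its looseness.

Baader et al. [5] and Wang et al. [6] prove that interval-certified networks are universal approximators, using constructions of exponential size. Exact analysis is impossible for some simple functions under every single-neuron relaxation [8]. Mao et al. [9] obtain exact bounds after adding polynomially many neurons, but their verifier takes convex hulls of whole layers. Our verifier makes a single interval pass.

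The closest analogue in circuit complexity is hazard-free computation. Ikenmeyer et al. [11] prove exponential lower bounds, and give a general construction with overhead $n^{O(k)}$ for $k$ uncertain inputs. Communication games for that model appear in [12]. There the uncertain positions are known. Here every attribute is uncertain, but sums of attributes have bounded uncertainty.

Randomized ablation [13], sparsity-aware smoothing [14] and voting over disjoint blocks [15, 16] certify arbitrary base classifiers by arguments external to the network. Covering designs are used to verify sparse robustness in [17]. We take the idea of erasing blocks from this line of work, and show that interval arithmetic can check the resulting guarantees.

Three tools in our proof are classical. The translation from games to circuits is due to Karchmer and Wigderson [18], and in its size version to Razborov [19] (see also [20]). Lemma 4.3 is a local form of the distance argument for Reed–Muller codes. Lemma 4.4 fixes variables one at a time, as in the sum-check protocol [21].

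## 3 Preliminaries

We fix a graph and a target node. Its receptive field has $N$ nodes with $D$ binary attributes each, which we flatten to $x\in\{0,1\}^n$ with $n=ND\ge2$. There are $K$ classes. As in [2], $\mathcal X_{q,Q}(x)$ is the set of inputs obtained from $x$ by at most $q$ flips per node and $Q\ge1$ flips in total. We take $q=Q$ and write $\mathcal X_Q(x)$. Our certificates then hold for every $q$.

**Circuits.** Classifiers are given as Boolean circuits with gates of fan-in at most two, and with one output per class where needed. Their size is the number of gates. Any GNN that is evaluated in polynomial time with finite precision has such a circuit of polynomial size.

**Interval certificates.** We construct acyclic ReLU networks in which first-layer neurons read only attributes, and all other neurons read only earlier neurons. Logits are affine in the neurons. The size is the number of neurons and nonzero weights.

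Each first-layer neuron is assigned its exact range over $\mathcal X_Q(x)$, which is the top-$Q$ bound of [2]. Ordinary interval arithmetic gives all later ranges. The input $x$ is *interval-certified* for class $y$ if the lower bound of logit $y$ exceeds the upper bound of every other logit.

**The optimal single-neuron relaxation.** For lower bounds we allow more. There are $m$ neurons $h_j=\sigma_j(\hat h_j)$, where $\sigma_j$ is continuous and $\hat h_j$ is affine in the input and in $h_1,\dots,h_{j-1}$. Let $\mathcal Z_0=\mathcal X_Q(x)$, and let $R_j,S_j$ be the minimum and maximum of $\hat h_j$ on $\mathcal Z_{j-1}$. The set $\mathcal Z_j$ extends each point of $\mathcal Z_{j-1}$ by every $h_j$ with
$$(\hat h_j,h_j)\in\operatorname{conv}\{(u,\sigma_j(u)):R_j\le u\le S_j\}.$$
The input is *relaxation-certified* for $y$ if logit $y$ is strictly largest throughout $\mathcal Z_m$. Looser activation bounds or continuous inputs only enlarge these sets. Hence this certificate is at least as strong as interval bounds and as the linear program of [2].

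*Notations:* We write $[B]=\{1,\dots,B\}$, $k=2Q+1$ and $\ell=\lceil\log_2n\rceil$. Constants in $O(\cdot)$ are absolute.

## 4 Compiling Classifiers into Certified Networks

### 4.1 Certificates from Erasures

**Problem 1.** *The attributes are partitioned into $B\ge2Q+1$ blocks, some possibly empty. For each set $G\subseteq[B]$ of $2Q$ blocks we are given a circuit $f_G:\{0,1\}^n\to\{0,1\}$ of size at most $s\ge1$ that reads no attribute in these blocks. Find a small network that certifies the common value of the $f_G$ wherever they agree.*

**Theorem 4.1.** *In the setting of Problem 1 there is a ReLU network of size*
$$(B/Q)^{O(Q)}\,n^{O(1)}\,s$$
*with an output neuron $g$ whose interval over $\mathcal X_Q(x)$ is*

- *contained in $[0,1]$ for every $x$;*
- *equal to $\{1\}$ if $f_G(x)=1$ for all $G$;*
- *equal to $\{0\}$ if $f_G(x)=0$ for all $G$.*

*The weights lie in $\{0,\pm1\}$ and the biases are integers. The network can be constructed in time polynomial in the size bound.*

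For $K$ classes we use one such network per logit. Every input on which the circuits agree is then interval-certified with their common label.

***Challenges:*** Each attribute has the interval $[0,1]$, so evaluating $f_G$ on intervals generally gives no information. Moreover, intervals do not record that the blocks share one budget. As an example, take $k$ blocks whose parities all equal the label. Two inputs of different classes differ in every block, so a signed sum with one attribute per block separates their perturbation sets. But there are about $(2n/k)^k$ such sums. We need far fewer sums, together with a small network that selects among them.

### 4.2 Networks from Games

A *game* is a finite acyclic directed graph of states with a start state. Each state $\sigma$ carries a claim $\alpha_\sigma$ about Alice's input and a claim $\beta_\sigma$ about Bob's input. A non-final state has a finite set of *legal* messages for each player, and a successor $\sigma(\mu,\mu')$ for each legal pair. We require:

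- **(G1)** If $\alpha_\sigma(x)$ holds at a non-final state, then some legal $\mu$ makes $\alpha_{\sigma(\mu,\mu')}(x)$ hold for all legal $\mu'$. The symmetric condition holds for Bob.
- **(G2)** Each final state has a vector $v\in\{0,\pm1\}^n$ and an integer $\theta$ such that $\alpha_\sigma(x)$ implies $v^\top x\ge\theta+k$, and $\beta_\sigma(x)$ implies $v^\top x\le\theta$.

**Lemma 4.2.** *A game with $M$ states and at most $T\ge1$ legal messages per player and state yields a network of size $O(MT^2)$. It has a neuron $g_\sigma$ for each state, whose interval over $\mathcal X_Q(x)$ lies in $[0,1]$, is $\{1\}$ if $\alpha_\sigma(x)$ holds, and is $\{0\}$ if $\beta_\sigma(x)$ holds.*

*Proof.* For a set $U$ of neurons, let $\operatorname{NOR}(U)=\operatorname{ReLU}(1-\sum_{u\in U}u)$. Its interval lies in $[0,1]$. It is $\{1\}$ if all members of $U$ have interval $\{0\}$, and it is $\{0\}$ if some member has lower bound at least 1.

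For a final state put
$$g_\sigma(\tilde x)=\operatorname{NOR}\{\operatorname{ReLU}(\theta+Q+1-v^\top\tilde x)\}.$$
At most $Q$ flips change $v^\top x$ by at most $Q$. By (G2), the inner neuron has interval $\{0\}$ under Alice's claim, and lower bound at least 1 under Bob's claim.

For any other state put
$$u_{\mu'}=\operatorname{NOR}\{g_{\sigma(\mu,\mu')}:\mu\text{ legal}\},\qquad g_\sigma=\operatorname{NOR}\{u_{\mu'}:\mu'\text{ legal}\},$$
and use backward induction. Under Alice's claim, her message from (G1) gives every $u_{\mu'}$ the interval $\{0\}$. Under Bob's claim, his message $\mu'$ from (G1) gives $u_{\mu'}$ the interval $\{1\}$. ∎

***Boards and disputes:*** Our states are *boards*. A board describes some functions $\varphi$ of the input and stores two values for each, one claimed by Alice and one by Bob. If they differ, $\varphi$ is *disputed*. Each player also makes a standing claim: Alice that all $f_G$ equal 1 on her input, and Bob that all equal 0 on his.

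In a move, the board names some functions and both players announce values for them. An announcement is legal if it satisfies a stated identity with that player's stored values. The true values always do so when the stored values are true. Which functions appear on the next board may depend on both announcements. Each player's new values, however, follow from that player's own claims and announcement. Hence (G1) holds automatically, and it remains to define the next board for every legal pair.

### 4.3 Growing a Dispute

Give the attributes distinct addresses in $\{0,1\}^\ell$. A *subcube* $P$ fixes some address bits, and their number is its codimension. Let $\pi_{b,P}(x)$ be the parity of the attributes of block $b$ with address in $P$. Put $\tau=\lceil\log_2k\rceil$.

**Lemma 4.3.** *Suppose an attribute in block $b$ is disputed. With $O(k+\ell)$ extra bits on the board and messages of $O(k)$ bits, the players reach either*

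1. *$k$ disjoint sets of attributes with disputed parities, described by $O(k+\ell)$ bits and the index $b$; or*
2. *a disputed parity $\pi_{b,P}$ with $P$ of codimension less than $\tau$.*

*Proof.* Start with the one-point subcube at the disputed attribute. Suppose $\pi_{b,P}$ is disputed and $P$ has codimension at least $\tau$. Varying its first $\tau$ fixed bits gives $2^\tau$ disjoint subcubes, where $k\le2^\tau<2k$. Both players announce their parities on these subcubes, within block $b$. An announcement is legal if it repeats the stored value at $P$.

If the lists differ everywhere, the first $k$ subcubes give outcome 1. Otherwise they differ at some, but not all, vertices of the connected cube $\{0,1\}^\tau$. Some edge then joins a vertex where they differ to one where they agree. The union of these two subcubes is a subcube of codimension one less. Its parity is the sum of their parities, so it is disputed. Keep this subcube as $P$, erase the lists, and repeat. ∎

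There are at most $(2\ell+1)^\tau$ subcubes of codimension less than $\tau$. Give them distinct names $\nu(P)\in\{0,1\}^a$, where
$$a=\tau\lceil\log_2(2\ell+1)\rceil=O(\log^2(k+\ell)).$$
Storing one name per block costs $ka$ bits. The next step reduces this to $O(k+\ell)$.

### 4.4 Sharing One Description among Many Blocks

Put $r=a^2$, and let $\mathbb F$ be the field with $2^w$ elements, where $r<2^w\le2r$. Then $w=O(a)$ and $rw=O(a^3)=O(k+\ell)$. For each block define the multilinear polynomial
$$p_b(x;Z_1,\dots,Z_a)=\sum_{\operatorname{codim}P<\tau}\pi_{b,P}(x)\prod_{j=1}^aZ_j^{\nu(P)_j}$$
over $\mathbb F$. We omit $x$ from the notation.

Fix $z\in\mathbb F^a$ and an $\mathbb F_2$-linear map $\lambda:\mathbb F\to\mathbb F_2$. Then $\lambda(p_b(z))$ is $\mathbb F_2$-linear in the attributes of block $b$. It is therefore the parity of a subset of that block.

A *record* for a group of at most $r$ blocks consists of

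- one point $z\in\mathbb F^a$;
- $\mathbb F_2$-linear maps $\lambda_1,\dots,\lambda_w:\mathbb F\to\mathbb F_2$;
- an index $i_b\in[w]$ for each member $b$, with $\sum_bi_b\le2r$;
- for each member, a dispute about the parity $\lambda_{i_b}(p_b(z))$.

With the indices written in unary, a record takes $aw+w^2+O(r)=O(r)$ bits, given the list of members. It remains a record when members are deleted.

**Lemma 4.4.** *Suppose the board holds a record for fewer than $r$ blocks, and a dispute about $\pi_{b,P}$ for a further block $b$, with $\operatorname{codim}P<\tau$. Then the players reach a record for the enlarged group, using $O(rw)$ extra bits and messages of $O(rw)$ bits.*

*Proof.* Let $z$ be the old point, with $z=0$ if the group is empty, and let $\nu=\nu(P)$. For each old member $c$, the players announce $p_c(z)$. This is legal if its image under $\lambda_{i_c}$ is the stored parity. Hence every $p_c(z)$ is disputed.

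We choose a new point $z'$ one coordinate at a time. Before step $j$, the following are disputed:

- for each old member $c$, the value $p_c(z'_1,\dots,z'_{j-1},z_j,\dots,z_a)$;
- for $b$, the coefficient of $Z_j^{\nu_j}\cdots Z_a^{\nu_a}$ in $p_b(z'_1,\dots,z'_{j-1},Z_j,\dots,Z_a)$.

For $j=1$ this coefficient is $\pi_{b,P}$, so the invariant holds at the start.

In step $j$, each player announces one polynomial of degree at most one in $Z_j$ for each block. For an old member it is
$$p_c(z'_1,\dots,z'_{j-1},Z_j,z_{j+1},\dots,z_a),$$
and it is legal if it takes the stored value at $z_j$. For $b$ it is the coefficient of $Z_{j+1}^{\nu_{j+1}}\cdots Z_a^{\nu_a}$ in the partially evaluated $p_b$. It is legal if its coefficient of $Z_j^{\nu_j}$ is the stored value.

For each block the two announced polynomials are distinct, so they agree at no more than one point. There are at most $r<|\mathbb F|$ blocks. Choose $z'_j$ at which all pairs disagree, store their values there, and erase the polynomials and the previous values. This restores the invariant. After step $a$, the value $p_c(z')$ is disputed for every member $c$, including $b$.

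The differences between the players' values are nonzero elements of $\mathbb F$. A uniformly random linear map is nonzero on a given one with probability $1/2$. So we can choose $\lambda_1$ nonzero on at least half of the differences, $\lambda_2$ nonzero on at least half of the rest, and so on. Let $i_c$ be the first index that works for $c$. At most $r2^{-i}$ members have $i_c>i$. Thus $i_c\le w$ for all $c$, and $\sum_ci_c\le\sum_{i\ge0}r2^{-i}=2r$. ∎

### 4.5 The Complete Game

The board holds a set $G\subseteq[B]$, initially empty. We list $G$ in increasing order and cut the list into consecutive groups of $r$ blocks, the last possibly smaller. Each group has a record. While $|G|<k$, the players perform three phases.

***Find:*** Extend $G$ by a fixed rule to a set $G^+$ of $2Q$ blocks. By the standing claims, the output of $f_{G^+}$ is disputed. At a disputed gate, each player announces values for its inputs, which are legal if they produce the stored value. Two legal announcements must differ, so the dispute moves to an input of the gate. This ends at an attribute in a block $b\notin G$.

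Now delete from $G$ all blocks with index greater than $b$. This drops some records and truncates at most one. Because of this deletion, the board never has to store the order in which blocks were found.

***Grow:*** Apply Lemma 4.3 in block $b$. In outcome 1, go directly to *Finish*.

***Merge:*** Add $b$ to $G$. Use Lemma 4.4 to insert it into the last group. If that group is full or there is none, insert it into a new group.

Once $|G|=k$, the records describe $k$ sets in distinct blocks, all with disputed parities. The game then ends as follows.

***Finish:*** Let $A_1,\dots,A_k$ be the disjoint sets with disputed parities. For $j=1,\dots,k$, each player announces a number in $\{0,\dots,n\}$ as the count of ones in $A_j$. It is legal if it has the stored parity, so the two counts differ. Let $\xi_j$ be the sign of Alice's count minus Bob's. The board keeps the signs and each player's running total of signed counts, and erases the counts themselves.

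At the end, the totals are the claimed values of $v^\top x$ for $v=\sum_j\xi_j\mathbf 1_{A_j}\in\{0,\pm1\}^n$. Alice's total exceeds Bob's by at least $k$. So (G2) holds with $\theta$ equal to Bob's total.

***In summary:*** Apart from the set $G$ and one pointer into a circuit, the board has only $O(Q+\log n)$ bits. Theorem 4.1 follows from Lemma 4.2. The appendix checks acyclicity and counts the states.

## 5 Certified Networks from Robust Classifiers

We first apply the theorem to a classifier that is robust but comes with no certificate.

**Corollary 5.1.** *Let $f$ be a $K$-class circuit of size $s$, and let $2Q\le\Delta\le n$. One can construct a ReLU network of size*
$$(5n/\Delta)^{O(Q)}\,n^{O(1)}\,Ks$$
*that is interval-certified for the class $f(x)$ at budget $Q$, at every $x$ such that $f$ is constant within Hamming distance $\Delta$ of $x$.*

*Proof.* Use blocks of at most $d=\lfloor\Delta/2Q\rfloor\ge\Delta/4Q$ attributes. We can take $B=\max\{2Q+1,\lceil n/d\rceil\}\le5Qn/\Delta$. Let $f_G$ evaluate $f$ with the blocks in $G$ set to zero. This changes at most $\Delta$ attributes, so all $f_G$ return $f(x)$ at the stated inputs. Apply Theorem 4.1 to each class. ∎

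For $\Delta=\varepsilon n$ with fixed $\varepsilon>0$, the overhead is polynomial whenever $Q=O(\log n)$. The construction does not need to know where $f$ is robust.

There is also a version for local budgets. Suppose that at $x$ the classifier withstands $q_0$ flips in every node simultaneously, where $2Q\le q_0\le D$. Let each block consist of the same at most $\lfloor q_0/2Q\rfloor$ attributes in all nodes. The proof then gives the factor $(5D/q_0)^{O(Q)}$. For the ratio $q_0/D=0.01$ used in [2], this is $2^{O(Q)}$, whatever the number of neighbors.

Next we consider classifiers that are certified by other means.

**Corollary 5.2.** *Let $B\ge2Q+1$. In each of the following cases there is a ReLU network of size $(B/Q)^{O(Q)}n^{O(1)}Ks$ that is interval-certified for $y$ at budget $Q$, at every $x$ satisfying the stated condition.*

1. *(Voting.) Each of $B$ disjoint blocks is classified by its own circuit of size $s$, and $n_y(x)$ counts the votes for $y$. The condition is $n_y(x)-n_{y'}(x)>2Q$ for all $y'\ne y$.*
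2. *(Ablation.) Each attribute is kept independently with probability $1/B$. A circuit of size $s$ sees the kept positions and their values, and returns $y$ with probability $\rho_y(x)$. The condition is $\rho_y(x)-\rho_{y'}(x)\ge(2Q+1)/B$ for all $y'\neq y$.*

The proof is in the appendix.

***Discussion:*** The first condition is the usual voting certificate, apart from tie-breaking. The basic ablation argument of [13], applied to independent sampling, certifies $R$ flips when
$$\rho_y-\rho_{y'}>2\big(1-(1-1/B)^R\big).$$
This forces $R/B<\ln2$. By concavity, the right side is then at least $2(1-e^{-R/B})\ge R/(B\ln2)$. So the second condition holds whenever $Q\le0.72R-\frac12$.

## 6 Lower Bounds

The exponential dependence on $Q$ cannot be removed by more depth or by a tighter single-neuron relaxation.

Consider two adjacent nodes with attribute vectors $u,u'\in\{0,1\}^D$. Class 1 consists of the inputs with $u'=u$, and class 2 of those with $u'=\mathbf 1-u$.

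**Theorem 6.1.** *If a network with $m$ neurons is relaxation-certified at budget $Q$ for the correct class on all these inputs, then*
$$2m+2>\exp\big(Q^2/(8D)\big).$$
*This remains true if further attributes with value zero are appended to all inputs.*

The proof is in the appendix. Take $D=4Q+1$, so that $2m+2>e^{Q/40}$. Each pair $(u_i,u'_i)$ is a block that determines the label. The task therefore satisfies Problem 1 with $B\le5Q$ and $s=O(1)$, for any $n\ge8Q+2$. Together with Theorem 4.1, this shows that the worst-case overhead for $B\le5Q$ is polynomial in $n$ if and only if $Q=O(\log n)$.

Without padding, the majority vote over these pairs withstands $\Delta=2Q\ge n/5$ flips. So the factor $2^{O(Q)}$ that Corollary 5.1 gives for $\Delta=\Omega(n)$ cannot be replaced by $2^{o(Q)}$ for all $n$ and $Q$.

For the dependence on $n/\Delta$ we prove a bound in the query model only. Any sound certificate at budget $Q$ has property (ii) below, whatever method produces it.

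**Theorem 6.2.** *Let $2Q\le\Delta\le n$. Consider a deterministic procedure that queries $f:\{0,1\}^n\to\{0,1\}$ and, on input $x$, returns a label or abstains. Suppose that for every $f$,*

*(i) it returns $f(x)$ whenever $f$ is constant within distance $\Delta$ of $x$, and*

*(ii) it never returns different labels on two inputs at distance at most $2Q$.*

*Then it makes at least $\frac12(n/8\Delta)^Q$ queries for some $f$ and $x$.*

The proof is in the appendix. For $\Delta\le n/16$, the overhead in Corollary 5.1 is thus polynomial in $n$ and in the worst-case query cost of any such procedure.

## 7 Conclusion

Interval bounds with an exact first layer can certify arbitrary computations against a few attribute flips, provided the label survives the erasure of $2Q$ blocks. With $O(Q)$ blocks the worst-case overhead is $2^{\Theta(Q)}$ up to polynomial factors, and tighter single-neuron relaxations do not improve this order.

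Our networks are deep, and they need not agree with the original classifier away from the inputs covered by the guarantee. We do not know whether shallow networks or weight-sharing graph convolutions achieve the same size. We also have not proved a size lower bound of $(n/\Delta)^{\Omega(Q)}$ for general $n$, $\Delta$ and $Q$. Theorem 6.2 gives this order only for queries.

## 8 Appendix

### 8.1 Proofs

**Proof of Theorem 4.1.** Section 4 defines the game and verifies (G1) and (G2).

*Acyclicity.* Let $H=G\cup\{b\}$ from the start of *Grow* until $b$ has been inserted, and let $H=G$ during *Find*. Put $\Phi=\sum_{c\in H}2^{-c}$. Passing from *Find* to *Grow* adds $b$ and removes only indices greater than $b$, so $\Phi$ strictly increases. No other move among the three phases changes $\Phi$.

Each phase is itself acyclic. *Find* descends in a circuit, *Grow* lowers the codimension, and *Merge* advances a counter. *Finish* also advances a counter and never returns to another phase. Hence the game has no cycle.

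*Number of states.* Since $|H|\le k\le B$, there are at most $(eB/k)^k$ choices of $H$. During *Grow* and *Merge*, the block $b$ is the largest element of $H$. During *Find*, the set $H$ determines the circuit, and the pointer has at most $s+n$ values. We retain $H$ during *Finish*. The rest of the board is as follows.

| Content | Bits |
|---|---|
| At most $\lceil k/r\rceil$ records | $O(k+r)$ |
| Subcube and parities in *Grow* | $O(k+\ell)$ |
| Points and values in *Merge* | $O(rw)$ |
| Signs and totals in *Finish* | $O(k+\log(kn))$ |
| Phase, counters and the disputed gate value | $O(\log(k+a))$ |

Every entry is $O(k+\ell)$, and so is the length of every message. Lemma 4.2 gives a network of size
$$(s+n)(eB/k)^k\,2^{O(k+\ell)}=(B/Q)^{O(Q)}n^{O(1)}s,$$
where we used $B/Q>2$. Let $g$ be the neuron of the start state. Its only claims are the standing claims, which gives the three interval properties.

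The legal messages, the successors and the vectors $v$ can be computed from the board and the circuits in time polynomial in this bound. So the network can be built by exploring the game from its start state. The formulas in Lemma 4.2 use only weights in $\{0,\pm1\}$ and integer biases. ∎

**Proof of Corollary 5.2.** *Voting.* Fix a class $y$ and a threshold $c\in[B]$. Let $f_G$ test whether at least $c-2Q$ blocks outside $G$ vote for $y$. This takes $O(Bs+B^2)$ gates. If $n_y(x)\ge c$, all $f_G(x)$ equal 1. If $n_y(x)<c-2Q$, all equal 0.

Let $g_{y,c}$ be the neuron from Theorem 4.1, and take $\sum_{c=1}^Bg_{y,c}$ as logit $y$. For every $x$, its interval is contained in
$$[\,n_y(x),\ n_y(x)+2Q\,].\tag{1}$$
This proves part 1. Powers of $B$ are absorbed in the size bound because $B\le2^Q(B/Q)$.

*Ablation.* Assign each attribute independently to a uniformly random block, and let the base circuit vote on each block. Every block is distributed as the set of kept attributes. So $n_y(x)-n_{y'}(x)$ lies in $[-B,B]$ and has mean $B(\rho_y(x)-\rho_{y'}(x))$. Under the stated condition this mean is at least $2Q+1$.

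Draw $J=2B^2(n+K)$ independent partitions. By Hoeffding's inequality, the average vote difference is at most $2Q$ with probability at most $e^{-J/(2B^2)}=e^{-n-K}$. There are at most $2^nK$ relevant pairs $(x,y')$, since $x$ determines $y$. Hence some choice of partitions makes all these averages exceed $2Q$. Add the logits of the $J$ voting networks and apply (1). ∎

**Proof of Theorem 6.1.** Appended attributes stay zero throughout the proof. Put $\eta=1/(2m+2)$ and $\Lambda=\ln(1/\eta)$. Measure means the uniform probability on $\{0,1\}^D$.

*Step 1: an affine copy of the network.* We construct decreasing sets $U_j,U'_j\subseteq\{0,1\}^D$ of measure at least $1-2j\eta$, and affine functions $H_j(u,u')$. Start with the full cubes. At step $j$, substituting $H_1,\dots,H_{j-1}$ into $\hat h_j$ gives a function $\psi(u)+\psi'(u')$ with $\psi,\psi'$ affine.

Let $t_+$ be the largest number for which
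$$C_j^+=\{u\in U_{j-1}:\psi(u)\ge t_+\}$$
has measure at least $\eta$. Let $t_-$ be the smallest number for which
$$C_j^-=\{u\in U_{j-1}:\psi(u)\le t_-\}$$
has measure at least $\eta$. Put $U_j=\{u\in U_{j-1}:t_-\le\psi(u)\le t_+\}$. This removes measure less than $2\eta$. In particular $U_j$ is nonempty, so $t_-\le t_+$. Define $t'_\pm$, $C_j'^{\pm}$ and $U'_j$ from $\psi'$ in the same way.

Let $\chi_j$ be the affine function that agrees with $\sigma_j$ at both ends of
$$I_j=[\,t_-+t'_-,\ t_++t'_+\,],$$
taken constant if $I_j$ is a point. Set $H_j=\chi_j(\psi+\psi')$.

Finally, substitute all $H_j$ into logit 1 minus logit 2, and write the result as $\psi(u)+\psi'(u')$. Let $t,t'$ be medians of $\psi$ on $U_m$ and of $\psi'$ on $U'_m$. If $t+t'\ge0$, let $C_0,C'_0$ be the parts of $U_m,U'_m$ at or above these medians. Otherwise take the parts at or below them. Both sets have measure at least $(1-2m\eta)/2=\eta$. The substituted logit difference is nonnegative throughout $C_0\times C'_0$, or negative throughout.

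*Step 2: the copy is feasible.* Call an input $x$ *covered* if $\mathcal X_Q(x)$ meets each of the $2m+1$ sets
$$C_0\times C'_0,\qquad C_j^+\times C_j'^{+},\qquad C_j^-\times C_j'^{-}\qquad(j=1,\dots,m).$$
For a covered $x$, we claim that every $\tilde x\in\mathcal X_Q(x)\cap(U_j\times U'_j)$ satisfies
$$(\tilde x,H_1(\tilde x),\dots,H_j(\tilde x))\in\mathcal Z_j.$$
This is clear for $j=0$. Apply the claim for $j-1$ to points of $\mathcal X_Q(x)$ in $C_j^+\times C_j'^{+}$ and in $C_j^-\times C_j'^{-}$. This shows $I_j\subseteq[R_j,S_j]$. On $U_j\times U'_j$, the substituted pre-activation lies in $I_j$. The chord $\chi_j$ over $I_j$ lies in the convex hull defining $\mathcal Z_j$, and the claim follows.

Taking $\tilde x\in C_0\times C'_0$, we find one fixed class for which no covered input is certified.

*Step 3: both classes contain a covered input.* We use the bounded differences inequality [22]. If $\varphi$ changes by at most 1 under a bit flip, then
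$$\mathbb E\,e^{\gamma(\varphi-\mathbb E\varphi)}\le e^{\gamma^2D/8}\qquad\text{for all real }\gamma.$$
Let $\varphi$ be the Hamming distance to a set of measure at least $\eta$. The resulting lower tail bound gives $\eta\le\exp(-2(\mathbb E\varphi)^2/D)$, so $\mathbb E\varphi\le\sqrt{D\Lambda/2}$. Also, the expected maximum of at most $1/\eta$ such centered functions is at most
$$\inf_{\gamma>0}\left(\frac\Lambda\gamma+\frac{\gamma D}8\right)=\sqrt{D\Lambda/2}.$$

Let $\delta(u)$ be the largest distance from $u$ to any of the sets $C_0,C_j^\pm$, and define $\delta'(u')$ likewise. Both have mean at most $\sqrt{2D\Lambda}$. For a uniform input from either class, each of $u$ and $u'$ is uniform. So each class contains an input with $\delta(u)+\delta'(u')\le\sqrt{8D\Lambda}$. If $8D\Lambda\le Q^2$, both inputs are covered, which contradicts Step 2. Hence $\Lambda>Q^2/(8D)$. ∎

**Proof of Theorem 6.2.** Suppose the procedure always makes at most $T$ queries. Identify binary vectors with their supports. Choose $x$ uniformly, choose an independent uniform set $E$ of $2Q$ attributes, and let $x'=x\oplus E$. Then $x'$ is also independent of $E$.

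Consider two runs. The first has input $x$, and its oracle is the indicator of the ball of radius $\Delta$ around $x$. The second has input $x'$ and the zero oracle. By (i), they return 1 and 0. The queries of each run are independent of $E$.

Define a third oracle by
$$f(z)=1\iff|z\oplus x|\le\Delta\ \text{ and }\ |(z\oplus x)\cap E|<Q.$$
If $f$ differs from the first oracle at $z$, then $z\oplus x$ has at most $\Delta$ elements, at least $Q$ of them in $E$. If $f$ differs from the second oracle at $z$, then $z\oplus x'$ has at most $\Delta+2Q\le2\Delta$ elements, more than $Q$ of them in $E$.

A fixed set of at most $2\Delta$ attributes contains at least $Q$ elements of $E$ with probability at most
$$\binom{2Q}{Q}\left(\frac{2\Delta}n\right)^Q\le\left(\frac{8\Delta}n\right)^Q.$$
If $2T(8\Delta/n)^Q<1$, then for some $(x,E)$ neither run changes when its oracle is replaced by $f$. With this oracle the procedure returns different labels on $x$ and $x'$, which are at distance $2Q$. This contradicts (ii). ∎
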